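\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{ozn}{Definition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{lema}{Lemma}[section]
\newtheorem{zau}{Remark}[section]
\newtheorem{pry}{Example}[section]
\newtheorem{alem}{Lemma}
\renewcommand{\thealem}{A.\arabic{alem}}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\md}{\mathcal}
\newcommand{\e}{\mathbf e}
\newcommand{\E}{\mathcal E}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}

\title{Minimax filtering of sequences with seasonal increments in contaminated noise: error asymptotics and the critical order $3/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We estimate a single value of a sequence with periodically stationary multi-seasonal increments of total fractional order $d>1/2$ from its noisy past. The spectral density of the noise is a nominal density plus an unknown contamination of power $\kappa$. The nominal density and the density of the fractional increments are bounded above and below. The minimax error is at least $\kappa$. We determine its excess over $\kappa$ up to constant factors, uniformly in $\kappa$, in the delay, and in the intensity $q\le1$ of the increments. For fixed $\kappa>0$ and a fixed delay, the excess has the classical order $q^{1/(2d)}$ as $q\to0$ if and only if $d<3/2$. For $d>3/2$ its order is $q^{1/(4d-3)}$. If the densities are continuous at the dominant seasonal frequencies, we find the exact constant, which is explicit for $3/2<d<7/2$. We also prove that a least favourable density exists for all these models and all $\kappa$ if and only if the delay is less than an explicit integer determined by the seasonal operator.
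\end{abstract}

\section{Introduction}

Time series with trends and seasonal patterns are commonly described through their increments. In the multiplicative models of Box and Jenkins \cite{BJ} and their fractional versions (see Porter-Hudak \cite{PH}), a series becomes stationary after an application of the operator
\be\label{chi}
\chi(B)=(1-B^{s_1})^{d_1}\cdots(1-B^{s_r})^{d_r},\qquad d=d_1+\dots+d_r,
\ee
where $B$ is the backward shift. The increments may also be periodically correlated in the sense of Gladyshev \cite{Gl}.

Suppose that such a signal varies slowly, with increments of small intensity $q$, and is observed in stationary noise. If the spectral densities are known, the optimal filtering error has the order $q^{1/(2d)}$. Afterman, Chigansky, Kleptsyna and Marushkevych \cite{ACKM} give exact asymptotics of this kind for fractional signals in continuous time. Pinsker's theorem \cite{Pi} gives the exact minimax asymptotics when the signal is uncertain and the noise is known.

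Filtering with an uncertain noise spectrum was studied by Kassam and Lim \cite{KL} and Poor \cite{Po}. The causal problem was treated by Vastola and Poor \cite{VP} and Franke and Poor \cite{FP}, who reduced it to the search for least favourable spectra. Kargin, Hajar, Malik and Hassibi \cite{KHMH} characterized and computed causal minimax filters under Wasserstein uncertainty. For sequences with increments \eqref{chi}, Luz and Moklyachuk \cite{LM,LM2} derived Lagrange equations for the least favourable densities in several classes, including the contamination class. These equations leave open how large the minimax error is, how much accuracy is lost by insisting on robustness, and whether a least favourable density exists.

This article answers the three questions for the estimate of a single value, made with a delay $N\ge0$ under contamination of power $\kappa$. We assume that $d>1/2$ and that the nominal noise density and the density of the fractional increments are bounded above and below. A nearly constant noise cannot be separated from the signal, so the minimax error is $\kappa+\E$ with $\E\ge0$. For fixed $\kappa>0$ and $N$, we prove that as $q\to0$
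\[
\E\asymp q^{1/(2d)}\ \ (d<\tfrac32),\qquad
\E\asymp\bigl(q\log\tfrac1q\bigr)^{1/3}\ \ (d=\tfrac32),\qquad
\E\asymp q^{1/(4d-3)}\ \ (d>\tfrac32).
\]
Thus the classical rate is already lost for the operator $(1-B)(1-B^{12})$. Nonlinear processing of the observed increments does not recover it, and for $d>3/2$ the delay needed to recover it has the order $q^{-1/(2d)}$. For $d>3/2$, under a continuity condition, we find the exact asymptotic constant for every seasonal pattern and every period. It contains one universal factor, which we evaluate for $d<7/2$. Finally, we identify the delays for which a least favourable density is guaranteed to exist. For $(1-B^{s_1})(1-B^{s_2})$ they are the delays $N<\gcd(s_1,s_2)$.

The qualitative obstruction behind these results is known. A non-trivial causal filter without delay that reproduces linear trends must amplify some frequency. In control theory this follows from Bode-type integrals (Middleton \cite{Mi}; Seron, Braslavsky and Goodwin \cite{SBG}). In function theory it is a case of boundary rigidity (Burns and Krantz \cite{BK}, Chelst \cite{Ch}, Bolotnikov \cite{Bo}). To our knowledge, its effect on the minimax rate and constant has not been determined before. The main step is to show that the minimax filter operates on two frequency scales, $q^{1/(4d-3)}$ and its square. The two scales give separate extremal problems linked by one angular derivative.

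The text has the following structure. Section 2 defines the model. Section 3 treats known densities and decides when an optimal filter must amplify. Section 4 contains the minimax results. The longer proofs are collected in the Appendix.

\section{Stochastic sequences with periodically stationary fractional increments}

\subsection{Notations}

We regard spectral densities as functions of $z=e^{-i\lambda}$. An integral without limits and differential is taken over the unit circle with respect to $d\lambda/2\pi$. Vector functions are rows, $|\cdot|$ is the Euclidean norm, and $P_+$ is the projection of $L^2$ onto the Hardy space $H^2$. We use standard facts on Hardy spaces \cite{Du,Ga}. In particular, a function of the Smirnov class with boundary values in $L^p$ belongs to $H^p$. The letters $c,C$ denote positive constants.

Let the $s_j$ in \eqref{chi} be positive integers, let $d_j>0$, and assume throughout that $d>1/2$. Fix a common multiple $L\ge2$ of the $s_j$, and let $\md M$ be the set of $L$th roots of unity. Then
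\[
\chi(z)=\prod_{\nu\in\md M}(1-\bar\nu z)^{D_\nu},\qquad D_\nu=\sum_{j:\ \nu^{s_j}=1}d_j .
\]
The \emph{dominant} points, where $D_\nu=d$, form the set $\md M_*$ of roots of $z^{\gcd(s_1,\dots,s_r)}=1$.

Fix an integer $M\ge\max\{d,3\}$ and put $y=z^L$, $t=|1-y|$,
\[
\psi_\rho=\Bigl(\frac{1-y}{1-y+\rho}\Bigr)^M\ \ (\rho>0),\qquad
S_n(z)=\frac1n\sum_{k=0}^{n-1}z^k,\qquad \sigma_\nu(z)=S_L(\bar\nu z)^M .
\]
On the unit circle,
\be\label{aux}
|\chi|\ge ct^d,\qquad |\psi_\rho|\le\min\{1,t/\rho\}^M,\qquad |1-\psi_\rho|\le M\rho/t,\qquad \sum_{\nu\in\md M}|\sigma_\nu|\le1 .
\ee
The two middle bounds use $\re(1-y)\ge0$, and the last uses $\sum_\nu|S_L(\bar\nu z)|^2=1$. The polynomial $\sigma_\nu$ equals $1$ at $\nu$ and has zeros of order $M$ at the other points of $\md M$.

\subsection{Definition of the signal and the noise}

As in \cite{LM}, a sequence with period $T\ge1$ is written as the vector sequence $\vec\xi(m)$ with components $\xi_l(m)=\xi(mT+l-1)$, $l=1,\dots,T$. Put $\chi_R(z)=\prod_j(1-z^{s_j})^{\lceil d_j\rceil}$.

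\begin{ozn}
The sequence $\xi$ has periodically stationary fractional increments of intensity $q>0$ if $\chi_R(B)\vec\xi(m)$ is a centred stationary sequence with the spectral density $|\chi_R|^2\varphi$, where $\varphi=q|\chi|^{-2}f$.
\end{ozn}

Thus $qf$ is the density of the fractional increments. We observe $\vec\zeta(m)=\vec\xi(m)+\vec\eta(m)$ for $m\le0$. The noise $\vec\eta$ is centred, stationary and uncorrelated with the increments of $\vec\xi$. It has an integrable spectral density $g\ge g_0$, where $g_0$ is the nominal density. Our standing assumption is that, for some $c_0$,
\be\label{bd}
c_0^{-1}I\le f\le c_0I,\qquad c_0^{-1}I\le g_0\le c_0I .
\ee
The sequences may be complex-valued.

\section{Hilbert space projection method of filtering}

\textbf{Filtering problem.} Given $l$ and a delay $N\ge0$, estimate $\xi_l(-N)$ from the observations.

Let $\e$ be the $l$th unit row vector and $A(z)=z^N\e$. Let $\md L(g)$ be the closure of the polynomial rows divisible by $\chi_R$ in the norm $(\int U(\varphi+g)U^*)^{1/2}$. Each $U\in\md L(g)$ defines a random variable $U(B)\vec\zeta(0)$ in the closed span of the observed increments. The linear estimates considered in \cite{LM} are
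\[
\widehat\xi_l(-N)=\zeta_l(-N)-U(B)\vec\zeta(0).
\]
We call $h=A-U$ the \emph{filter}, and we always write $U$ for $A-h$. The mean square error is
\be\label{err}
\Delta(h;g)=\int U\varphi U^*+\int hgh^* .
\ee
Denote its minimum by $\Delta(g)$. The optimal filter is characterized by the orthogonality relations
\be\label{normal}
\int(U\varphi-hg)K^*=0,\qquad K\in\md L(g).
\ee
The density $|\chi_R|^2(\varphi+g)$ has an integrable log-determinant. Hence $\varphi+g=\Psi\Psi^*$, where $\chi_R\Psi$ is an outer matrix function of class $H^2$ \cite{Ro}. The map $U\mapsto U\Psi$ is an isometry of $\md L(g)$ onto $H^2$, and the optimal filter is given by
\be\label{wiener}
U=P_+\bigl[Ag(\Psi^*)^{-1}\bigr]\Psi^{-1}.
\ee

Every $U\in\md L(g)$ has $U/\chi\in H^2$. Conversely, a bounded $U$ with $U/\chi\in H^2$ belongs to $\md L(g)$, because $U\Psi$ lies in the Smirnov class and in $L^2$. If $U/\chi\in H^2$, then $U(x)=O((1-x)^{d-1/2})$ as $x\uparrow1$. Therefore every filter satisfies
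\be\label{one}
\|h\|_\infty\ge1 .
\ee
Whether an optimal filter can attain this bound depends on the integer
\be\label{Nstar}
N_*=\sum_{\nu\in\md M}k_\nu,\qquad k_\nu=\Bigl\lceil\frac{D_\nu-1}2\Bigr\rceil .
\ee

\begin{thm}\label{gain}
(a) If $N<N_*$, then under \eqref{bd} the optimal filter has $\|h\|_\infty>1$ for every $q>0$ and every integrable $g\ge g_0$.

(b) If $N\ge N_*$, there are $q$ and densities $f,g_0$, satisfying \eqref{bd} with some $c_0$, such that the optimal filter for $g=g_0$ has $\|h\|_\infty=1$.
\end{thm}
\begin{proof}
Given in the Appendix.
\end{proof}

\section{Minimax (robust) method of filtering}

We now suppose that $g$ is only known to lie in the contamination class
\[
\md D_\kappa=\Bigl\{g_0+W:\ W\ge0,\ \int\Tr W=\kappa\Bigr\}.
\]
By Section 3, the filters defined for all $g\in\md D_\kappa$, $\kappa>0$, form the set
\[
H_{\md D}=\{h\in H^\infty:\ (A-h)/\chi\in H^2\}.
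\]
This set is dense in $A-\md L(g)$ for each $g$. For $h\in H_{\md D}$,
\be\label{worst}
\sup_{g\in\md D_\kappa}\Delta(h;g)=\Delta(h;g_0)+\kappa\|h\|_\infty^2 .
\ee

\begin{ozn}
The minimax error $V(\kappa)$ is the infimum of \eqref{worst} over $H_{\md D}$, and a filter attaining it is called minimax. The excess error is $\E=V(\kappa)-\kappa$. A density is least favourable in $\md D_\kappa$ if it maximizes $\Delta(g)$ over $\md D_\kappa$.
\end{ozn}

\begin{zau}
For $T=1$, $\md D_\kappa$ is the class $\md D_\varepsilon$ of \cite[Section 4.2]{LM} with $g_0=(1-\varepsilon)g_1$. For any $T$, the worst error over the class $\md D_\varepsilon^1$ of \cite{LM} is \eqref{worst} with $g_0=(1-\varepsilon)(\Tr g_1)I$. So Theorems \ref{order}--\ref{exact} apply to that class too.
\end{zau}

\begin{lema}\label{value}
For $\kappa>0$ there is a unique minimax filter $h_\kappa$, and $V(\kappa)=\sup_{g\in\md D_\kappa}\Delta(g)$.
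\end{lema}
\begin{proof}
As a function of $U/\chi\in H^2$, the error $\Delta(h;g_0)$ is continuous, coercive and strictly convex, while $\|h\|_\infty^2$ is convex and lower semicontinuous. This proves the first claim. Comparison with $h=A$ restricts all minimizations to the weakly compact convex set where $\Delta(h;g_0)\le\Delta(A;g_0)+\kappa$. The supremum in \eqref{worst} is unchanged if only bounded $g$ are used. For these, $\Delta(h;g)$ is finite, convex and weakly lower semicontinuous in $h$, and affine and $L^\infty$-continuous in $g$. Sion's minimax theorem \cite{Si} gives the second claim.
\end{proof}

For Gaussian sequences, projections are conditional expectations. Hence, by Lemma \ref{value}, no estimate of the form ``$\zeta_l(-N)$ minus a measurable function of the observed increments'' has a worst error smaller than $V(\kappa)$.

\subsection{Order of the minimax error}

\begin{thm}\label{order}
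Let \eqref{bd} hold. Uniformly in $0<q\le1$, $\kappa\ge0$ and $N\ge0$,
\[
\E\asymp q^{1/(2d)}+\min\Bigl\{b_*,\frac1{N+1}\Bigr\},\qquad
b_*=\begin{cases}
0,& 1/2<d<3/2,\\
\bigl(q\log(1+\kappa^3/q)\bigr)^{1/3},& d=3/2,\\
(q\kappa^{2d-3})^{1/(4d-3)},& d>3/2 .
\end{cases}
\]
The implied constants depend only on $\chi$ and $c_0$.
\end{thm}

The signal density may be uncertain as well. Let $f$ range over all densities with $\int\Tr f=1$. For integer orders this is the class $\md D_0^2$ of \cite{LM}. The first term of \eqref{err} is then replaced by its supremum $q\|U/\chi\|_\infty^2$. Denote the resulting minimax error of linear filters by $\kappa+\E'$.

\begin{thm}\label{order2}
Let $g_0$ satisfy \eqref{bd}. With the same uniformity,
\[
\E'\asymp q^{1/(2d+1)}+\min\Bigl\{b_*',\frac1{N+1}\Bigr\},\qquad
b_*'=\begin{cases}
0,& 1/2<d\le1,\\
(q\kappa^{2d-2})^{1/(4d-1)},& d>1 .
\end{cases}
\]
\end{thm}

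Both theorems are proved in the Appendix. The upper bounds are attained by the explicit filters \eqref{smoother} and \eqref{twoscale}.

\subsection{Exact asymptotics in the semi-uncertain filtering problem}

We return to a known $f$ and let $d>3/2$. Put $\Pi=\{w:\re w>0\}$. For $K\in H^2(\Pi)$ and a matrix $G>0$ write
\[
\|K\|_G^2=\frac1{2\pi}\int_{-\infty}^\infty K(i\omega)GK(i\omega)^*\,d\omega,\qquad \|K\|=\|K\|_I .
\]
Let $\md U$ be the set of scalar analytic functions $u$ on $\Pi$ such that $u/w^d\in H^2(\Pi)$, $\re u\ge-1$, and $u(x)/x\to1$ as $x\to+\infty$. Define
\[
J_d=\inf_{u\in\md U}\|u/w^d\|^2,
\]
\[
\Omega_G(x)=\max_{\mu\ge0}\bigl\{1-\mu+\e\log(\mu I+xG)\e^*\bigr\},\qquad
\gamma(G)=\Bigl(\frac1{2\pi}\int_0^\infty\frac{\Omega_G(\omega^2)}{\omega^2}\,d\omega\Bigr)^2 .
\]
For $T=1$, $\Omega_G(x)$ equals $xG$ if $xG\le1$ and $1+\log(xG)$ otherwise, so $\gamma(G)=4G/\pi^2$. With $s_*=\prod_js_j^{d_j}$, put
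\[
a_\nu=\frac1{s_*^2\,\e f(\nu)^{-1}\e^*},\qquad \gamma_\nu=\gamma(g_0(\nu)),\qquad
\Sigma=\sum_{\nu\in\md M_*}a_\nu^{1/(2d)}\gamma_\nu^{1-1/(2d)} .
\]

\begin{thm}\label{exact}
Let $d>3/2$ and $\kappa>0$. Let $f$ and $g_0$ satisfy \eqref{bd} and be continuous at the points of $\md M_*$. If $q\to0$ and $N=o(q^{-1/(4d-3)})$, then
\be\label{main}
\E\sim(4d-3)\left[\frac{J_d\,\Sigma^{2d}}{(2d-1)^{2d-1}}\Bigl(\frac{2\kappa}{2d-3}\Bigr)^{2d-3}q\right]^{1/(4d-3)} .
\ee
The error of the minimax filter under the nominal noise satisfies
\be\label{nominal}
\Delta(h_\kappa;g_0)\sim\frac{2d}{4d-3}\,\E .
\ee
Here $0<J_d<\infty$, and for $3/2<d<7/2$
\be\label{Jd}
J_d=\frac1{\pi(d-1)(2d-1)(2d-3)}\left(\frac{\sqrt\pi\,\Gamma(d-\frac12)}{\Gamma(d-1)}\right)^{2d-1}.
\ee
\end{thm}
\begin{proof}
Given in the Appendix.
\end{proof}

Theorem \ref{order} with $\kappa=0$ gives $\Delta(g_0)\asymp q^{1/(2d)}$. So, under the conditions of Theorem \ref{exact}, the efficiency $\Delta(g_0)/\Delta(h_\kappa;g_0)$ of the minimax filter tends to zero, however small $\kappa>0$ is.

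\begin{pry}
Let $T=1$, $f=g_0=1$ and $\chi(B)=(1-B^{s_1})(1-B^{s_2})$. Then $J_2=\pi^2/24$, and for fixed $\kappa>0$ and $N$
\[
V(\kappa)=\kappa+(5+o(1))\Bigl(\frac{2\gcd(s_1,s_2)}{3\pi}\Bigr)^{4/5}\Bigl(\frac{\kappa q}{s_1^2s_2^2}\Bigr)^{1/5},\qquad q\to0 .
\]
Without contamination the error has the order $q^{1/4}$.
\end{pry}

\subsection{Least favourable spectral density in the class $\md D_\kappa$}

Put $\kappa_c=\inf\{\kappa>0:\|h_\kappa\|_\infty=1\}$, with $\inf\emptyset=\infty$.

\begin{thm}\label{exist}
(a) Let \eqref{bd} hold and $\kappa>0$. A least favourable density in $\md D_\kappa$ exists if and only if $\kappa\le\kappa_c$. The minimax filter is the same for all $\kappa>\kappa_c$.

(b) If $N<N_*$, then $\kappa_c=\infty$ for every $q$ and all $f,g_0$ satisfying \eqref{bd}. If $N\ge N_*$, there are $q,f,g_0$ satisfying \eqref{bd}, with some $c_0$, for which $\kappa_c=0$.
\end{thm}
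\begin{proof}
Given in the Appendix.
\end{proof}

The proof also shows what happens for $\kappa>\kappa_c$. The value $V(\kappa)$ is then attained by a density of smaller power together with a spectral line at frequency zero, which the increments do not register.

\begin{pry}
For $N=0$, existence is guaranteed exactly when $d>1$. For $(1-B^{s_1})(1-B^{s_2})$ we have $N_*=\gcd(s_1,s_2)$. For a scalar random walk in white nominal noise with $N=0$, the optimal filter is exponential smoothing and has $\|h\|_\infty=1$. In this model no least favourable density exists for any $\kappa>0$.
\end{pry}

\section*{Appendix}

We use the following properties of an analytic function $F$ on $\Pi$ with $\re F\ge0$. The Schwarz--Pick inequality gives $|F'(x)|\le\re F(x)/x$, so
\be\label{mono}
|F(x)|/x\quad\text{is non-increasing for }x>0 .
\ee
By the Herglotz representation, $F$ has a \emph{slope} $\tau\ge0$ such that $\re F(w)\ge\tau\re w$ and $F(xw)/x\to\tau w$ as $x\to+\infty$.

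For $\nu\in\md M$ we identify $\Pi$ with the unit disc by $z_\nu(w)=\nu(2-w)/(2+w)$. The measure on the circle becomes $d\omega/(2\pi|1+i\omega/2|^2)$.

\medskip
\emph{Proof of Theorem \ref{gain}.}
(a) We have $\|\Psi^{-1}\|\le C|\chi|$ on the circle. The same holds in the disc, since $\Psi^{-1}/\chi$ is in the Smirnov class. Let $k_\nu\ge1$, so that $D_\nu>2k_\nu-1\ge1$. For $z'$ in a Stolz angle at $\nu$ and $|z|=1$ we have $|\chi(z)|\le C|z-\nu|\le C|z-z'|$. Since $g$ is integrable, the Cauchy integral in \eqref{wiener} is bounded in this angle. Hence
\be\label{contact}
|U(z')|\le C|z'-\nu|^{D_\nu}.
\ee

Suppose that $\|h\|_\infty\le1$. The rigidity theorem of \cite{Bo} would now give $h=A$; we include a direct argument. The function $u=\bar z^NU\e^*$ satisfies $|U|^2\le2\re u$ on the circle. For $0<a<1$ put $Q_a=\prod_\nu(1-a\bar\nu z)^{k_\nu}$. Then
\[
\int\frac u{|Q_a|^2}=\frac1{2\pi i}\oint\frac{z^{N_*-N-1}\,U(z)\e^*\,dz}{Q_a(z)\prod_\nu(z-a\nu)^{k_\nu}} .
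\]
There is no pole at $0$. Integration over $|z-a\nu|=(1-a)/2$ and \eqref{contact} show that the residue at $a\nu$ is $O((1-a)^{D_\nu-2k_\nu+1})$. This tends to $0$ as $a\uparrow1$. Since $|Q_a|\le2^{N_*}$, we get $\int\re u=0$, so $U=0$. Now \eqref{normal} with $K=\psi_\rho A$ and $\rho\to0$ gives $\int\e g\e^*=0$, a contradiction.

(b) It suffices to take $T=1$, since both densities can then be multiplied by $I$. Put $n=N-N_*$ and choose $L>n$. Let $\alpha_\nu=D_\nu-2k_\nu\in(-1,1]$, $Q=\prod_\nu(1-\bar\nu z)^{k_\nu}$, and
\[
v=1-y+\epsilon_1\sum_{\nu:\ \alpha_\nu<1}\sigma_\nu\,(1-y)^{\alpha_\nu},\qquad u=|Q|^2v .
\]
On the circle $\re(1-y)=t^2/2$. The $\nu$th summand has real part at least $ct^{\alpha_\nu}$ on a fixed arc around $\nu$, and is $O(t^2)$ off this arc. Thus $\re v\ge t^2/4$ for small $\epsilon_1>0$. Near $\nu$ we have $|v|\asymp t^{\alpha_\nu}$, and also $\re v\asymp|v|$ if $\alpha_\nu<1$. So, with constants depending on $\epsilon_1$,
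\be\label{uu}
|u|\asymp|\chi|,\qquad \re u\ge c|u|^2 .
\ee
The function $v\in H^1$ has positive real part and is therefore outer. Since $z^{N_*}u$ is a constant multiple of $Q^2v$, it follows that $z^{N_*}uH^2=\chi H^2$.

Define $g_0=(|Q|^2+\epsilon_2)^{-1}+p\,\im u$. Here $p$ is the real trigonometric polynomial of degree at most $n$ for which $g_0\im u$ is orthogonal to all such polynomials. Let first $\epsilon_1\to0$ and then $\epsilon_2\downarrow0$. The function $(1-y)\epsilon_2/(|Q|^2+\epsilon_2)$ tends to zero uniformly and has a uniformly bounded derivative. Hence
\[
u\to|Q|^2(1-y),\qquad u/(|Q|^2+\epsilon_2)\to1-y
\]
in a H\"older norm of small exponent. The Gram matrix of the system for $p$ has a non-singular limit, and its right-hand side tends to zero because $L>n$. So $p\to0$ and $g_0u\to1-y$ in the H\"older norm.

Let $k\in z^{n+1}H^2$ have imaginary part $g_0\im u$. Conjugation is bounded on H\"older classes, so $k\to-y$ uniformly. Therefore the real function $X=g_0u-k$ tends uniformly to $1$. Fix $\epsilon_1,\epsilon_2$ so that $X$ and $g_0$ are bounded below by a positive constant, and put
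\[
\varphi=\frac X{\epsilon_3|u|^2}-g_0,\qquad h=z^N(1-\epsilon_3u).
\]
For small $\epsilon_3>0$, \eqref{uu} gives $\varphi\asymp|\chi|^{-2}$ and $|h|\le1$. Every $K\in\md L(g_0)$ equals $z^{N_*}uK_1$ with $K_1\in H^2$, and
\[
\int(U\varphi-hg_0)\bar K=\int z^n(X-g_0\bar u)\bar K_1=-\int z^n\,\overline{kK_1}=0 .
\]
So $h$ is optimal. $\square$

\medskip
\emph{Proof of Theorem \ref{order}.}
\emph{Upper bounds.} If $n\ge1$ and $ML(n-1)\le N$, then
\be\label{smoother}
h=A\bigl[1-(1-|S_n(y)|^2)^M\bigr]
\ee
is a polynomial in $z$. It satisfies $|h|\le1$, $\int|h|^2\le M/n$ and $|U|\le C\min\{1,nt\}^{2M}$. Hence $\E\le C(1/n+qn^{2d-1})$. The largest allowed $n\le q^{-1/(2d)}$ gives $\E\le C(q^{1/(2d)}+1/(N+1))$.

For $b,\delta\in(0,1]$ take instead
\be\label{twoscale}
h=A\Bigl[1-\frac{1-y}{1-y+b}\,\psi_{\delta b}\Bigr].
\ee
By \eqref{aux},
\[
|h|\le\frac{(1+M\delta)b}{\max\{t,b\}},\qquad |U|\le\min\{1,t/b\}\,\min\{1,t/(\delta b)\}^M .
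\]
With $\Lambda(\delta)=1+\int_\delta^1x^{2-2d}dx$, this yields
\[
\E\le C\bigl(b+\kappa\delta+qb^{1-2d}\Lambda(\delta)\bigr).
\]
Choose $b=q^{1/(2d)}+b_*$ and $\delta=\min\{1,b/\kappa\}$. In each of the three cases $q\Lambda(\delta)\le Cb^{2d}$, so $\E\le Cb$. If $b>1$, this already follows from the first bound.

\emph{Lower bounds.} Let $h\in H_{\md D}$ and $E=\Delta(h;g_0)+\kappa(\|h\|_\infty^2-1)$. Both terms are non-negative by \eqref{one}. Since $|U|+|h|\ge1$,
\[
E\ge c\int\min\{1,q|\chi|^{-2}\}\ge cq^{1/(2d)} .
\]
It remains to show that $E\ge c\min\{b_*,1/(N+1)\}$ when $d\ge3/2$ and $\kappa>0$. Put $\delta=E/\kappa$ and $b=C_1E$, with $C_1$ large. We may assume that $b\le1/(8(N+1))$. We may also assume that $\delta\le1/16$, because $b_*\le q^{1/(2d)}+\kappa$.

For $0<x\le1$ we have $|h(z_1(x))|^2\le Cx^{-1}\int|h|^2\le CE/x$. Choose $C_1$ so that this gives $|h(z_1(b))|\le1/2$. Since $\|h\|_\infty\le1+\delta$, the function $F(w)=1+\delta-h(z_1(w))\e^*$ has non-negative real part. By \eqref{mono}, $|F(x)|\ge x/(2b)$ for $x\le b$. Also $1-z_1(x)^N\le Nx$. Therefore
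\be\label{linear}
|U(z_1(x))\e^*|\ge\frac x{2b}-\delta-Nx\ge\frac x{4b},\qquad 8\delta b\le x\le b .
\ee
Apply the Fej\'er--Riesz inequality $\int_0^1|k(x)|^2dx\le\pi\int|k|^2$ to $k=U\e^*/\chi\in H^2$. We obtain
\[
E\ge cq\int_{8\delta b}^b(x/b)^2x^{-2d}\,dx,\qquad\text{so that}\qquad E^{2d}\ge cq\Lambda(E/\kappa).
\]
For $d>3/2$ this gives $E\ge cb_*$. For $d=3/2$ put $X=E^3/q$. Then $\kappa^3/q\le Xe^{CX}$, whence $\log(1+\kappa^3/q)\le(C+1)X$ and again $E\ge cb_*$. $\square$

\medskip
\emph{Proof of Theorem \ref{order2}.}
The filters \eqref{smoother} and \eqref{twoscale} give
\[
\E'\le C(1/n+qn^{2d}),\qquad \E'\le C\bigl(b+\kappa\delta+qb^{-2d}\max\{1,\delta^{2-2d}\}\bigr).
\]
Choose $n,b,\delta$ as before, with $q^{1/(2d+1)}$ and $b_*'$ in place of $q^{1/(2d)}$ and $b_*$.

Conversely, a filter with excess $E$ satisfies $|U|\le(E/q)^{1/2}|\chi|$ on the circle and in the disc. Thus $|h|\ge1/2$ on an arc of length $c\min\{1,(q/E)^{1/(2d)}\}$, which gives $E\ge cq^{1/(2d+1)}$. Since $b_*'\le q^{1/(2d+1)}+\kappa$, the reductions leading to \eqref{linear} remain valid. At $x=8\delta b$, \eqref{linear} gives $\delta\le C(E/q)^{1/2}(\delta b)^d$. For $d>1$ this is $E\ge cb_*'$. $\square$

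\medskip
The next two lemmas solve the extremal problems on the two frequency scales. The first is an obstacle problem. We treat it by Wiener--Hopf factorization, as is done in optimal stopping (see Mordecki \cite{Mo}).

\begin{alem}\label{inner}
Let $d>3/2$. Then $0<J_d<\infty$. If $u/w^d\in H^2(\Pi)$, $\re u\ge-\delta$ with $\delta>0$, and $u+\delta$ has slope $\tau>0$, then
\be\label{scale}
\|u/w^d\|^2\ge J_d\,\tau^{2d-1}\delta^{3-2d}.
\ee
For $d<7/2$, formula \eqref{Jd} holds.
\end{alem}
\begin{proof}
The function $\delta^{-1}u(\delta w/\tau)$ belongs to $\md U$, which gives \eqref{scale}. The example $u=w(w/(1+w))^M$, for which $|u-w|\le M$, shows that $J_d<\infty$. Every $u\in\md U$ has $\re u(2)\ge1$, so $J_d>0$.

Now let $d<7/2$. Put $p_1=d-\frac32$, $p_2=d-\frac12$ and $\beta=d-\frac52\in(-1,1)$. We compute $J_d\tau^{2d-1}$, the infimum for $\delta=1$ and slope $\tau$.

\emph{Step 1: reduction to the real line.} By convexity we may assume $u(\bar w)=\overline{u(w)}$. Put $m(\omega)=-\re u(i\omega)\le1$. The boundary values of $u$ are attained locally in $L^1$, so the Herglotz formula reads
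\[
u(w)=\tau w-\frac2\pi\int_0^\infty\frac{w\,m(\omega)}{w^2+\omega^2}\,d\omega .
\]
The function $m/\omega^2$ is integrable at infinity by this representation, and at zero by the Cauchy--Schwarz inequality. Since $u(x)=o(x)$ as $x\downarrow0$,
\be\label{bode}
\int_0^\infty\frac{m(\omega)}{\omega^2}\,d\omega=\frac{\pi\tau}2,\qquad
u(w)=\frac2\pi\int_0^\infty\frac{w^3m(\omega)}{\omega^2(w^2+\omega^2)}\,d\omega .
\ee
The last operator maps $\omega^p$ to $-w^p/\cos(\pi p/2)$ for $1<\re p<3$.

Put $Y(x)=e^{-p_2x}m(e^x)\in L^2(\mathbb R)$. Then $e^{-p_2x}u(e^{x+i\alpha})$ is obtained from $Y$ by the Fourier multiplier $-e^{i\alpha p}/\cos(\pi p/2)$, where $p=p_2+ik$. These multipliers are uniformly bounded for $|\alpha|\le\pi/2$. Letting $\alpha\to\pm\pi/2$ and using Plancherel's theorem, we get
\be\label{energy}
\|u/w^d\|^2=\frac2\pi\langle Y,\mathsf T^{-1}Y\rangle,
\ee
where $\mathsf T$ is the multiplier $1+\cos\pi\beta/\cosh\pi k$. The constraints on $Y\in L^2$ are
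\be\label{constr}
Y\le e^{-p_2x},\qquad Ye^{p_1x}\in L^1,\qquad \int_{-\infty}^\infty Ye^{p_1x}dx=\pi\tau/2 .
\ee
Conversely, any such $Y$ defines by \eqref{bode} a function with $\re u\ge-1$ and slope $\tau$. Then $u/w^d$ is in the Smirnov class and has boundary values in $L^2$, so it is in $H^2(\Pi)$.

\emph{Step 2: a candidate.} By the reflection formula, the multiplier of $\mathsf T$ equals $\phi(ik)\phi(-ik)$, where
\[
\phi(p)=\frac{\Gamma(\frac14+\frac p2)\,\Gamma(\frac34+\frac p2)}{\Gamma(\frac{1+\beta+p}2)\,\Gamma(\frac{1-\beta+p}2)} .
\]
The functions $\phi^{\pm1}-1$ are analytic and $O(1/|p|)$ in a half-plane $\re p\ge-c$. Hence $\phi^{\pm1}$ are Laplace transforms of finite real measures $\mu_\pm$ on $[0,\infty)$. Thus $\mathsf T=\mathsf F\mathsf F^*$, where
\[
\mathsf FX(x)=\int_{[0,\infty)}X(x+a)\,\mu_+(da),\qquad (\mathsf F^*)^{-1}X(x)=\int_{[0,\infty)}X(x-a)\,\mu_-(da).
\]
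Write $\phi_j=\phi(p_j)$. Put $X=\min\{e^{p_1x},e^{-p_2x}\}$, $Y_0=\mathsf FX/\phi_2$, and
\[
Z_1=e^{-p_2x}-Y_0,\qquad Z_2=\frac{e^{p_1x}}{\phi_1\phi_2}-\mathsf T^{-1}Y_0 .
\]
Then $Z_1=0$ for $x\ge0$ and $Z_2=0$ for $x\le0$. Let $R_{a,b}(p)=\Gamma(a+\frac p2)/\Gamma(b+\frac p2)$. Up to the positive factor $(p_1+p_2)/\phi_2$, the Laplace transforms of $Z_1(-x)$ and $Z_2(x)$ are, respectively,
\begin{align*}
\frac{\phi(p)}{(p-p_2)(p+p_1)}&=\frac14\,R_{\frac14,\frac{3+\beta}2}(p)\,R_{\frac34,\frac{3-\beta}2}(p)\,\frac{p+1-\beta}{p-p_2},\\
\frac1{\phi(p)(p-p_1)(p+p_2)}&=\frac12\,R_{\frac{1-|\beta|}2,\frac34}(p)\,R_{\frac{1+|\beta|}2,\frac54}(p)\,\frac{p+\frac12}{p-p_1}\cdot\frac1{p+p_2}.
\end{align*}
For large $p$, every factor on the right is the Laplace transform of a positive measure. For $R_{a,b}$ with $0<a<b$ this is the beta integral. Hence $Z_1\ge0$ and $Z_2\ge0$.

\emph{Step 3: optimality.} The function $Y_0$ satisfies \eqref{constr} with
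\[
\frac{\pi\tau}2=\frac{\phi_1}{\phi_2}\Bigl(\frac1{2p_1}+1\Bigr).
\]
Any $Y$ satisfying \eqref{constr} with this $\tau$ has $Y\le Y_0$ for $x\ge0$. Therefore
\[
\langle Y-Y_0,\mathsf T^{-1}Y_0\rangle=\int_0^\infty(Y_0-Y)Z_2\,dx\ge0 .
\]
So $Y_0$ minimizes \eqref{energy}, and
\[
J_d\tau^{2d-1}=\frac{2\langle X,X\rangle}{\pi\phi_2^2}=\frac1{\pi\phi_2^2}\Bigl(\frac1{p_1}+\frac1{p_2}\Bigr).
\]
The duplication formula gives
\[
\phi_1=\frac{2^{2-d}\sqrt\pi\,\Gamma(d-1)}{\Gamma(d-\frac32)},\qquad \phi_2=2^{2-d}(d-1),\qquad
\tau=\frac{2\Gamma(d-1)}{\sqrt\pi\,\Gamma(d-\frac12)} .
\]
Substitution yields \eqref{Jd}.
\end{proof}

\begin{alem}\label{outer}
Let $G>0$. Then $0<\gamma(G)<\infty$, and the following hold.

(a) If $K\in H^2(\Pi)$, $|K|\le1$ and $|1-K(x)\e^*|\le\tau x$ for all $x>0$, then $\tau>0$ and $\|K\|_G^2\ge\gamma(G)/\tau$.

(b) For every row $v$ with $v\e^*=1$ and every $\epsilon>0$ there is $K\in H^2(\Pi)$, analytic near $0$, such that $|K|\le1$ on $\Pi$, $K(0)=\e$, $K'(0)=-v$ and $\|K\|_G^2\le\gamma(G)+\epsilon$.
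\end{alem}
\begin{proof}
After a unitary change of coordinates, $G=\operatorname{diag}(G_k)$ and $\e=(e_k)$ with $e_k\ge0$. Logarithmic terms with $e_k=0$ are omitted. Let $x>0$, $\mu\ge0$, $X_k\ge0$ and $\sum X_k\le1$. Summing the inequalities
\[
(\mu+xG_k)X_k+e_k^2\log(e_k^2/X_k)\ge e_k^2\bigl(1+\log(\mu+xG_k)\bigr),
\]
we obtain
\be\label{water}
x\sum G_kX_k+\sum e_k^2\log(e_k^2/X_k)\ge\Omega_G(x).
\ee
Let $\mu(x)$ be the maximizer in the definition of $\Omega_G$, and put $X_k(x)=e_k^2/(\mu(x)+xG_k)$. Then $\sum X_k(x)\le1$, with equality if $\mu(x)>0$. So these numbers give equality in \eqref{water}. The function $\Omega_G$ is positive, is $O(x)$ at zero and is $O(\log x)$ at infinity. Hence $0<\gamma(G)<\infty$.

(a) We have $|\e-K|^2\le2\re(1-K\e^*)$. The Poisson formula for the right-hand side at $x\downarrow0$ shows that $(\e-K)/w$ has boundary values in $L^2$. It therefore lies in $H^2(\Pi)$, and $|\e-K(x)|^2=o(x)$. Consequently,
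\[
\sum e_k^2\log\frac{e_k^2}{|K_k(x)|^2}=2\re(1-K(x)\e^*)+o(x)\le2\tau x+o(x).
\]
Let $\ell(\omega)$ be the same sum at the point $i\omega$. It is non-negative because $|K|\le1$. Each $\log|K_k|$ is at most the Poisson integral of its boundary values. Letting $x\downarrow0$, we get
\[
\frac1{2\pi}\int_{-\infty}^\infty\frac{\ell(\omega)}{\omega^2}\,d\omega\le\tau .
\]
Apply \eqref{water} with $X_k=|K_k(i\omega)|^2$ and $x=\omega^2/a^2$, divide by $x$, and integrate. This gives
\be\label{amgm}
\|K\|_G^2+a^2\tau\ge2a\sqrt{\gamma(G)}\qquad\text{for all }a>0,
\ee
which proves (a).

(b) Let $K_k$ be the outer function, positive on the positive axis, with $|K_k(i\omega)|^2=X_k(\omega^2)$; put $K_k=0$ if $e_k=0$. Then $K\in H^2(\Pi)$ and $|K|\le1$. By the implicit function theorem, $\mu(x)$ is analytic near $0$ with $\mu(0)=1$. Hence $K$ is analytic near $0$, $K(0)=\e$, and
\[
\tau:=-K'(0)\e^*=\frac1{2\pi}\int_{-\infty}^\infty\frac{\ell(\omega)}{\omega^2}\,d\omega>0 .
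\]
Equality holds in \eqref{amgm} for $a=1$, so $\tau\|K\|_G^2\le\gamma(G)$. Rescale $w$ to make $\tau=1$.

It remains to adjust the derivative. The row $v_0=v+K'(0)$ is orthogonal to $\e$. If $v_0=0$ we are done. Otherwise put $v_n=v_0+v/n$, $t_n=n|v_n|^2/4$ and
\[
\Theta_n(w)=I+\Bigl[\Bigl(\frac{1-t_nw}{1+t_nw}\Bigr)^2-1\Bigr]\frac{v_n^*v_n}{|v_n|^2} .
\]
These matrices are contractive on $\Pi$, $\Theta_n(0)=I$, and $(K\Theta_n)'(0)=-(1+1/n)v$. Since $t_n\to\infty$, dominated convergence gives $K\Theta_n\to K$ in $H^2(\Pi)$. Take $n$ large and rescale $w$ once more.
\end{proof}

\emph{Proof of Theorem \ref{exact}.}
Put $b=q^{1/(4d-3)}$. We show that $\E/b$ tends to
\be\label{limit}
\min_{\delta,\tau_\nu>0}\Bigl\{2\kappa\delta+\sum_{\nu\in\md M_*}\Bigl(\frac{\gamma_\nu}{\tau_\nu}+a_\nu J_d\,\tau_\nu^{2d-1}\delta^{3-2d}\Bigr)\Bigr\}.
\ee
Minimization over the $\tau_\nu$ leaves
\[
2\kappa\delta+2d\,(2d-1)^{1/(2d)-1}J_d^{1/(2d)}\,\Sigma\,\delta^{-(2d-3)/(2d)} .
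\]
The minimum of this function is the constant in \eqref{main}. It is attained at a unique $\delta$, where $2\kappa\delta$ is the fraction $(2d-3)/(4d-3)$ of the total.

\emph{Lower bound.} Let $h=h_\kappa$ and $\|h\|_\infty=1+b\delta_q$. Theorem \ref{order} gives $\E\le Cb$. So any sequence $q\to0$ has a subsequence along which $\delta_q\to\delta\in[0,\infty)$. For $\nu\in\md M_*$ define
\[
K_q(w)=\bar\nu^Nh(z_\nu(bw)),\qquad u_q(w)=b^{-1}\bar\nu^NU(z_\nu(b^2w))\e^* .
\]
The functions
\[
\frac{K_q(w)}{1+bw/2},\qquad \frac{s_*b^{2d}u_q(w)}{\chi(z_\nu(b^2w))\,(1+b^2w/2)}
\]
belong to $H^2(\Pi)$. Their squared norms are $b^{-1}\int|h|^2$ and $s_*^2qb^{-1}\int|U\e^*/\chi|^2$, which are bounded. Note that $\chi(z_\nu(b^2w))\sim s_*b^{2d}w^d$. Along a further subsequence the two functions have weak limits $K_\nu$ and $u_\nu/w^d$. Then $K_q\to K_\nu$ and $u_q\to u_\nu$ pointwise in $\Pi$, and $|K_\nu|\le1$.

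Restrict the integrals \eqref{err} to the disjoint arcs $z_\nu(i\omega)$, $|\omega|\le Rb$. Use the inequality $UfU^*\ge|U\e^*|^2/(\e f^{-1}\e^*)$, the continuity of $f$ and $g_0$, and weak lower semicontinuity. Letting $R\to\infty$, we find
\be\label{lsc}
\liminf\E/b\ge2\kappa\delta+\sum_{\nu\in\md M_*}\bigl(\|K_\nu\|_{g_0(\nu)}^2+a_\nu\|u_\nu/w^d\|^2\bigr).
\ee

The two limits are linked by $F_q(w)=1+b\delta_q-\bar\nu^Nh(z_\nu(w))\e^*$, which has non-negative real part. Since $Nb\to0$,
\[
b^{-1}F_q(b^2w)\to\delta+u_\nu(w),\qquad F_q(bw)\to1-K_\nu(w)\e^* .
\]
Thus $\re u_\nu\ge-\delta$. Let $\tau_\nu$ be the slope of $\delta+u_\nu$. For $x,x'>0$, compare the points $b^2x'<bx$ in \eqref{mono} and pass to the limit:
\[
|1-K_\nu(x)\e^*|/x\le|\delta+u_\nu(x')|/x' .
\]
Letting $x'\to\infty$ gives $|1-K_\nu(x)\e^*|\le\tau_\nu x$. By Lemma \ref{outer}(a), $\tau_\nu>0$ and $\|K_\nu\|_{g_0(\nu)}^2\ge\gamma_\nu/\tau_\nu$. Inequality \eqref{scale} holds for $u_\nu$ with every number larger than $\delta$ in place of $\delta$. This forces $\delta>0$, and shows that the right-hand side of \eqref{lsc} is at least \eqref{limit}.

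\emph{Upper bound.} Multiplying a filter for delay $0$ by $z^N$ preserves its error, so we take $N=0$. Fix $u\in\md U$, $\delta>0$, $\epsilon>0$, and $\tau_\nu>0$ for all $\nu\in\md M$. For $\nu\in\md M_*$, take $K_\nu$ from Lemma \ref{outer}(b) with
\[
G=g_0(\nu),\qquad v=v_\nu=\e f(\nu)^{-1}/(\e f(\nu)^{-1}\e^*).
\]
Then $v_\nu f(\nu)v_\nu^*=s_*^2a_\nu$. For the other $\nu$, take $K_\nu=\e/(1+w)$ and $v_\nu=\e$.

We combine the two extremal functions by composition:
\[
\Phi_\nu(w)=b\delta\Bigl[1+u\Bigl(\frac{\tau_\nu w}{\delta b^2}\Bigr)\Bigr],\qquad
Y_\nu(w)=\frac{K_\nu(\Phi_\nu(w))\,O_\nu}{|K_\nu(b\delta)|} .
\]
Here $\Phi_\nu$ maps $\Pi$ into $\Pi$. The unitary matrix $O_\nu$ is chosen so that $K_\nu(b\delta)O_\nu=|K_\nu(b\delta)|\e$ and $O_\nu\to I$. As $b\to0$:
\begin{itemize}
\item[(i)] $\sup|Y_\nu|\le1+b\delta+O(b^2)$;
\item[(ii)] $b^{-1}(\e-Y_\nu(b^2w))/w^d\to\delta\,u(\tau_\nu w/\delta)\,v_\nu/w^d$ in $H^2(\Pi)$;
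\item[(iii)] $Y_\nu(bw)\to K_\nu(\tau_\nu w)$ in $H^2(\Pi)$.
\end{itemize}
Property (i) follows from $K_\nu'(0)\e^*=-1$. Property (ii) follows by dominated convergence, since $|K_\nu(b\delta)-K_\nu(w)|\le C|b\delta-w|$ on $\Pi$.

For (iii), note that $\Phi_\nu(bw)\to\tau_\nu w$ pointwise and $\re\Phi_\nu(bw)\ge\tau_\nu\re w$. The Poisson integral of $|K_\nu|^2$, composed with $\Phi_\nu(bw)$, is a harmonic majorant of $|K_\nu(\Phi_\nu(bw))|^2$. Evaluate it at $x$, multiply by $x$, and let $x\to\infty$. This gives the bound of Elliott and Jury \cite{EJ},
\[
\|K_\nu(\Phi_\nu(b\,\cdot))\|^2\le\|K_\nu\|^2/\tau_\nu=\|K_\nu(\tau_\nu\,\cdot)\|^2 .
\]
Pointwise convergence together with this bound implies norm convergence.

Transfer $Y_\nu$ to the disc by $z_\nu$, put $\sigma=1-\sum_\nu\sigma_\nu$, and define
\[
h=\sum_{\nu\in\md M}\sigma_\nu Y_\nu+\sigma(1-\psi_{b^2})\e,\qquad\text{so that}\qquad
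U=\sum_{\nu\in\md M}\sigma_\nu(\e-Y_\nu)+\sigma\psi_{b^2}\e .
\]
Since $|\sigma|\le Ct$, \eqref{aux} gives $|\sigma(1-\psi_{b^2})|\le Cb^2$ and $q\int|\sigma\psi_{b^2}/\chi|^2\le Cqb^{6-4d}=Cb^3$. The terms containing $\sigma$ are therefore negligible. By (i) and \eqref{aux}, $\|h\|_\infty^2\le1+2b\delta+O(b^2)$.

Consider the $\nu$th summands. Outside any fixed neighbourhood of $\nu$ they contribute $O(q)=o(b)$ to the first integral in \eqref{err}, because $\sigma_\nu/\chi$ is bounded there. By (iii), they contribute $o(b)$ there to the second integral. Near $\nu\in\md M_*$, (ii) and (iii) show that the two contributions are
\[
b\,a_\nu\tau_\nu^{2d-1}\delta^{3-2d}\|u/w^d\|^2+o(b),\qquad b\,\|K_\nu\|_{g_0(\nu)}^2/\tau_\nu+o(b).
\]
Near $\nu\notin\md M_*$ the first is $o(b)$, since $D_\nu<d$, and the second is at most $c_0b/\tau_\nu+o(b)$. The summands concentrate near different points, so the cross terms are $o(b)$. In particular $U/\chi\in L^2$, and $h\in H_{\md D}$.

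Now let $\tau_\nu\to\infty$ for $\nu\notin\md M_*$, let $\epsilon\to0$, and optimize over $u$ and the remaining parameters. This shows that $\limsup\E/b$ is at most \eqref{limit}, which proves \eqref{main}.

It follows that every limit point $\delta$ in the lower bound is the unique minimizer of \eqref{limit}. Hence $\kappa(\|h_\kappa\|_\infty^2-1)\sim\frac{2d-3}{4d-3}\E$, which is \eqref{nominal}. The statements on $J_d$ are in Lemma \ref{inner}. $\square$

\medskip
\emph{Proof of Theorem \ref{exist}.}
Fix $\kappa>0$. By Lemma \ref{value}, there are $g_0+W_n\in\md D_\kappa$ with $\Delta(g_0+W_n)\to V(\kappa)$. We use the subsequence splitting lemma for bounded sequences in $L^1$ \cite[Section 5.2]{AK}. It provides a subsequence and sets $E_n$ of measure $\epsilon_n\to0$ such that the functions $W_n\mathbf 1_{E_n^c}$ are uniformly integrable. We may assume that $\epsilon_n>0$ and that these functions converge weakly in $L^1$ to some $W'\ge0$. Put $\kappa'=\int\Tr W'\le\kappa$.

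The following cut-off is a standard device of $H^\infty$ theory (cf.\ \cite[Chapter V]{Ga}). Take $F_n\in H^2$ with $\re F_n=\epsilon_n^{-1/4}\mathbf 1_{E_n}$ and $\im F_n(0)=0$. Then $F_n\to0$ in $L^2$. For $h\in H_{\md D}$, the filters $\tilde h_n=A-U/(1+F_n)$ belong to $H_{\md D}$, are uniformly bounded and tend to $h$ in measure. On $E_n$ we have $|\tilde h_n|\le1+o(1)$. Dominated convergence and uniform integrability give
\[
V(\kappa)\le\limsup\Delta(\tilde h_n;g_0+W_n)\le\Delta(h;g_0+W')+\kappa-\kappa' .
\]
Taking the infimum over $h$, we get
\[
V(\kappa)-(\kappa-\kappa')\le\Delta(g_0+W')\le\Delta(h_\kappa;g_0+W')\le V(\kappa)-(\kappa-\kappa')\|h_\kappa\|_\infty^2 .
\]
By \eqref{one}, equality holds throughout. Thus
\be\label{split}
h_\kappa\text{ is the optimal filter for }g_0+W',\qquad (\kappa-\kappa')(\|h_\kappa\|_\infty-1)=0 .
\ee

(a) If $\kappa'=\kappa$, then $g_0+W'$ is least favourable. If $\kappa'<\kappa$, then $\|h_\kappa\|_\infty=1$. In that case, for $\kappa'<\kappa''<\kappa$ and every $h\in H_{\md D}$,
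\[
\Delta(h;g_0)+\kappa''\|h\|_\infty^2\ge\Delta(g_0+W')+\kappa''-\kappa'=\Delta(h_\kappa;g_0)+\kappa'' .
\]
So $h_{\kappa''}=h_\kappa$ and $\kappa_c<\kappa$. This proves existence for $\kappa\le\kappa_c$.

By \eqref{one} and \eqref{worst}, a minimax filter of norm one remains minimax when $\kappa$ increases. Hence one filter $h$, of norm one, serves for all $\kappa>\kappa_c$. Suppose that $g_0+W$ is least favourable for such a $\kappa$. By Lemma \ref{value}, $h$ is optimal for $g_0+W$ and $\int hWh^*=\kappa$. Apply \eqref{split} at a level between $\kappa_c$ and $\kappa$. It shows that $h$ is also optimal for some $g_0+W'$ with $\int\Tr W'<\kappa$. Subtract the two relations \eqref{normal} with $K=\psi_\rho h$ and let $\rho\to0$. We get $\kappa=\int hW'h^*<\kappa$, a contradiction.

(b) If $N<N_*$, then \eqref{split} and Theorem \ref{gain}(a) give $\|h_\kappa\|_\infty>1$ for all $\kappa>0$. If $N\ge N_*$, the filter of Theorem \ref{gain}(b) minimizes both terms of \eqref{worst}, so $\kappa_c=0$. $\square$

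\end{document}
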